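\documentclass[pra,10pt,twocolumn,nofootinbib,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\>{\rangle}
\def\<{\langle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of the equivalence of approximate reconstructability and secrecy\\
in finite-dimensional quantum secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ouyang, Goswami, Romero, Sanders, Hsieh and Tomamichel showed that, for a finite-dimensional quantum secret sharing scheme under a given attack, the reconstruction error and the secrecy error both equal $1-\exp(-\tilde C)$. The errors are worst-case entanglement infidelities, and $\tilde C$ is the order-$1/2$ R\'enyi entanglement-assisted capacity of the channel to the adversary, maximised over authorised sets. Their proof combines B\'eny--Oreshkov duality, itself a minimax argument, with a second minimax argument for a function of the Choi matrix. We prove the full theorem from Uhlmann's theorem and one separating hyperplane. The idea is that, for a suitable decoder, the decoded channel has a Kraus operator that is an exact multiple of the identity, and this one operator certifies both reconstructability and secrecy.
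\end{abstract}

\maketitle

\section{Introduction}

Quantum information that reaches one party intact cannot also have reached another. Quantum secret sharing (QSS) puts this principle to cryptographic use~\cite{HBB99,CGL99,Got00}. In an ideal $(t,n)$-threshold scheme, a dealer splits a quantum state among $n$ players so that any $t$ of them can restore it, while smaller groups learn nothing. If the shares are noisy or have been tampered with, one settles for approximate guarantees~\cite{CGS05}, and asks how the quality of reconstruction is related to the information that leaks.

For a fixed input state, Uhlmann's theorem~\cite{Uhl76} turns small leakage into a good decoder~\cite{ScW02}. The difficulty is to serve all inputs with the same decoder. Kretschmann, Schlingemann and Werner achieved this with a minimax theorem, obtaining bounds in the diamond norm~\cite{KSW08a,KSW08b}, and B\'eny and Oreshkov refined their method into an exact duality for the fidelity~\cite{BeO10,BeO11}. Ouyang \emph{et al.}~\cite{OGR23} then proved that a single capacity determines both the reconstructability and the secrecy of a QSS scheme. Their proof, the only one of the full statement that we know, has two layers. The first is B\'eny--Oreshkov duality, which is proved by relaxing isometries to contractions, applying a minimax theorem, and completing the resulting maps to channels. The second writes the fidelity in terms of a Choi matrix, shows that the resulting function is convex in one argument and concave in the other, and applies a minimax theorem again.

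Here we replace both layers by one lemma, which says that a certain multiple of the identity is a Kraus operator of the decoded channel for a suitable decoder. We need no channel duality, Choi matrix, or convexity property of the fidelity. The saving comes from varying the decoder and the adversary's state \emph{together}, where the earlier minimax steps hold one of them fixed or leave it out. Superposing such pairs averages their Kraus operators, so the problem becomes linear and one hyperplane settles it.

Several ingredients have precedents. Reading one overlap in two ways, as in \eqref{eq:rec} and \eqref{eq:sec} below, is the idea behind Refs.~\cite{KSW08a,BeO10}. Sets of overlaps of dilations, and direct sums of dilations, appear in Ref.~\cite{KSW08b}. The closest result to our lemma is due to Picozzi~\cite{Pic26}, who builds on an inequality of Fung and Chau~\cite{FuC14}. He corrects any given decoder by a unitary so that one Kraus operator becomes positive, with eigenvalues at least the root fidelity of that decoder, and deduces that the optimal diamond error equals the optimal infidelity. For the link with the environment, he invokes B\'eny--Oreshkov duality. Our lemma starts from the capacity instead, and supplies that link itself.

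\section{Main result}

We use the model of Ref.~\cite{OGR23}. As there, all systems are finite dimensional, and logarithms are natural. We write $PQ$ for the tensor product of systems $P$ and $Q$, and usually omit identity factors. For a unit vector $|\psi\>$ we put $\psi=|\psi\>\<\psi|$, and subscripts denote marginals.

Let $S$ be the $q$-dimensional secret and $\mathcal E$ the dealer's encoding channel. A set $A$ of players is authorised if $|A|\ge t$, and we also write $A$ for the system that it holds. An adversarial model specifies, for each such set, a channel $\mathcal Z_A$ acting on all the shares. The set $A$ therefore receives the secret through
\begin{equation}
\mathcal N_A=\tr_{\bar A}\circ\,\mathcal Z_A\circ\mathcal E ,
\end{equation}
where $\bar A$ comprises the other players. Take a Stinespring isometry $W:S\to AE$ of $\mathcal N_A$. The adversary holds $E$, the output of the complementary channel $\hat{\mathcal N}_A$:
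\begin{equation}
\mathcal N_A(\rho)=\tr_E W\rho W^\dagger,\qquad
\hat{\mathcal N}_A(\rho)=\tr_A W\rho W^\dagger .
\end{equation}

States are compared by $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$, and channels with input $S$ by
\begin{equation}
F_\diamond(\mathcal F,\mathcal G)=\min_{|\psi\>\in XS}F\bigl(\mathcal F(\psi),\mathcal G(\psi)\bigr).
\end{equation}
Here $X$ is a $q$-dimensional reference system. By the Schmidt decomposition, larger references give the same value. Let $\mathcal P_\sigma$ be the channel that discards $S$ and prepares the state $\sigma$ on $E$, so that $\mathcal P_\sigma(\psi)=\psi_X\otimes\sigma$. The reconstruction and secrecy errors are
\begin{align}
\epsilon_{\rm rec}&=1-\min_{|A|\ge t}\max_{\mathcal R}F_\diamond(\mathcal R\circ\mathcal N_A,\mathcal I),\\
\epsilon_{\rm sec}&=1-\min_{|A|\ge t}\max_{\sigma}F_\diamond(\hat{\mathcal N}_A,\mathcal P_\sigma),
\end{align}
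where $\mathcal I$ is the identity channel and the decoder $\mathcal R$ ranges over channels from $A$ to $S$. The modified strength of the adversarial model is $\tilde C=\max_{|A|\ge t}\tilde C_A$, where
\begin{equation}
\tilde C_A=-\log\min_{|\psi\>\in XS}\max_\sigma
F\bigl(\hat{\mathcal N}_A(\psi),\psi_X\otimes\sigma\bigr).
\label{eq:cap}
\end{equation}
This is the entanglement-assisted capacity of $\hat{\mathcal N}_A$, with the relative entropy replaced by the sandwiched R\'enyi divergence of order $1/2$, namely $-\log F$. All these extrema are attained, by compactness.

The result to be proved is Theorem~1 of Ref.~\cite{OGR23}.

\begin{theorem}[Ouyang \emph{et al.}]
\label{thm:main}
For every finite-dimensional $(t,n)$ QSS scheme and every adversarial model,
\begin{equation}
\epsilon_{\rm rec}=\epsilon_{\rm sec}=1-\exp(-\tilde C).
\end{equation}
That is, for $c\ge0$ and $\epsilon=1-e^{-c}$, modified strength $c$, $\epsilon$-secrecy ($\epsilon_{\rm sec}=\epsilon$) and $\epsilon$-reconstructability in fidelity ($\epsilon_{\rm rec}=\epsilon$) are equivalent.
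\end{theorem}

We use Uhlmann's theorem~\cite{Uhl76,Wat18} in the following form. Let $|\alpha\>\in PQ$ and $|\beta\>\in PQ'$ be unit vectors.
\begin{itemize}
\item[(U1)] If $Q=Q'$, then $|\<\beta|\alpha\>|^2\le F(\alpha_P,\beta_P)$.
\item[(U2)] If $\dim Q\le\dim Q'$, then some isometry $V:Q\to Q'$ satisfies $\<\beta|V|\alpha\>=\sqrt{F(\alpha_P,\beta_P)}$.
\end{itemize}
We also use the fact that a point of a finite-dimensional real vector space either lies in the convex hull of a given nonempty compact set, or is strictly separated from that set by a hyperplane~\cite[Secs.~11 and 17]{Roc70}.

\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
Fix $A$ and put $f=\exp(-\tilde C_A/2)$. It suffices to show that
\begin{equation}
\max_{\mathcal R}F_\diamond(\mathcal R\circ\mathcal N_A,\mathcal I)
=f^2=
\max_\sigma F_\diamond(\hat{\mathcal N}_A,\mathcal P_\sigma),
\label{eq:goal}
\end{equation}
since minimising over $A$ then gives the theorem.

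Every decoder has the form $\mathcal R_V(\rho)=\tr_G V\rho V^\dagger$ for some system $G$ and isometry $V:A\to SG$. Given such a $V$ and a unit vector $|\phi\>\in GE$, define an operator on $S$ by
\begin{equation}
K(V,\phi)=(I_S\otimes\<\phi|)\,(V\otimes I_E)\,W .
\end{equation}
The number $\<\psi|K(V,\phi)|\psi\>$ is the overlap of the unit vectors $|\psi\>|\phi\>$ and $VW|\psi\>$ in $XSGE$. Applying (U1) with $P=XS$, and then with $P=XE$, gives
\begin{align}
|\<\psi|K(V,\phi)|\psi\>|^2&\le F\bigl(\mathcal R_V\circ\mathcal N_A(\psi),\psi\bigr),
\label{eq:rec}\\
|\<\psi|K(V,\phi)|\psi\>|^2&\le F\bigl(\hat{\mathcal N}_A(\psi),\psi_X\otimes\phi_E\bigr).
\label{eq:sec}
\end{align}

For the upper bounds in \eqref{eq:goal}, let $\psi$ attain the minimum in \eqref{eq:cap}. Then $F(\hat{\mathcal N}_A(\psi),\psi_X\otimes\sigma)\le f^2$ for all $\sigma$, so the second maximum is at most $f^2$. For any $V$, the right side of \eqref{eq:rec} is the squared length of the vector $\<\psi|VW|\psi\>\in GE$. Thus \eqref{eq:rec} is an equality when this vector is a multiple of $|\phi\>$, and \eqref{eq:sec} for that $\phi$ shows that the first maximum is at most $f^2$ too.

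Both lower bounds come from the following lemma.

\begin{lemma}
\label{lem:scalar}
There are $G$, $V$ and $\phi$ with $K(V,\phi)=fI_S$.
\end{lemma}

For this pair, the left sides of \eqref{eq:rec} and \eqref{eq:sec} equal $f^2$ for every $\psi$. Hence $\mathcal R=\mathcal R_V$ and $\sigma=\phi_E$ reach the value $f^2$ in \eqref{eq:goal}.

We prove the lemma in two steps. First, fix a system $G_0$ at least as large as both $A$ and $E$, and let $\mathcal K$ be the compact set of all operators $K(V,\phi)$ with $G=G_0$. We claim that $fI_S$ lies in its convex hull. If not, separation gives an operator $M\ne0$ on $S$, which we scale to $\|M\|_1=1$, such that
\begin{equation}
\re\tr(MK)<f\re\tr M\le f\quad\text{for all }K\in\mathcal K .
\label{eq:sep}
\end{equation}
Take a singular value decomposition $M=\sum_{i=1}^q\lambda_i|u_i\>\<v_i|$, and define unit vectors in $XS$ by
\begin{equation}
|\psi\>=\sum_i\sqrt{\lambda_i}\,|i\>|u_i\>,\qquad
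|\chi\>=\sum_i\sqrt{\lambda_i}\,|i\>|v_i\> .
\end{equation}
Then $\psi_X=\chi_X$ and $\tr(MK)=\<\chi|K|\psi\>$. By \eqref{eq:cap}, some $\sigma$ satisfies $F(\hat{\mathcal N}_A(\psi),\psi_X\otimes\sigma)\ge f^2$. Let $|\phi\>\in G_0E$ purify $\sigma$. The vectors $W|\psi\>$ and $|\chi\>|\phi\>$ have marginals $\hat{\mathcal N}_A(\psi)$ and $\psi_X\otimes\sigma$ on $XE$. So (U2) provides an isometry $V:A\to SG_0$ with
\begin{equation}
\tr\bigl(MK(V,\phi)\bigr)=\<\chi|\<\phi|VW|\psi\>\ge f ,
\end{equation}
which contradicts \eqref{eq:sep}.

Second, write $fI_S=\sum_jp_jK(V_j,\phi_j)$ as a finite convex combination. Form $G$ by adjoining to $G_0$ a register with orthonormal basis $\{|j\>\}$, and set
\begin{equation}
V=\sum_j\sqrt{p_j}\,V_j\otimes|j\>,\qquad
|\phi\>=\sum_j\sqrt{p_j}\,|\phi_j\>|j\> .
\label{eq:mix}
\end{equation}
Since the $|j\>$ are orthonormal, $V$ is an isometry, $|\phi\>$ is a unit vector, and $K(V,\phi)=\sum_jp_jK(V_j,\phi_j)=fI_S$. This proves the lemma, and with it the theorem. $\square$

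\section{Conclusion, discussion, and open questions}

We have derived the equivalence of reconstructability, secrecy and adversarial strength from the single identity $\<\phi|VW=fI_S$. In it, $V$ dilates an optimal decoder, $\phi$ purifies an optimal state for the adversary, and $f$ is set by the capacity. Neither the threshold structure nor the form of $\mathcal N_A$ was used, so \eqref{eq:goal} holds for every finite-dimensional channel.

The identity has a plain meaning: the decoded channel is a mixture that, with probability $\exp(-\tilde C_A)$, leaves the secret untouched. It follows that the reconstruction error $\delta$ in diamond distance satisfies
\begin{equation}
\delta=1-\exp(-\tilde C)\le1-\exp(-C),
\label{eq:diamond}
\end{equation}
where $C$ is the largest ordinary entanglement-assisted capacity of $\hat{\mathcal N}_A$ over authorised sets. The Supplemental Material gives the few lines needed. Equation~\eqref{eq:diamond} implies the corollary $\delta\le\sqrt{1-\exp(-C)}$ of Ref.~\cite{OGR23}. We do not claim it as new, since it also follows by combining Theorem~\ref{thm:main} with Ref.~\cite{Pic26}.

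B\'eny--Oreshkov duality also covers target channels other than the identity, and decoders with a bounded number of Kraus operators~\cite{BeO11}. Theorem~\ref{thm:main} needs neither extension, and we have not reproved them. Since \eqref{eq:mix} enlarges the decoder, one may ask how small $G$ can be in Lemma~\ref{lem:scalar} for codes of practical interest, and when $V$ has an efficient circuit.

\appendix
\section{Supplemental Material}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. The diamond distance and the corresponding error are
\begin{align}
D_\diamond(\mathcal F,\mathcal G)&=\max_{|\psi\>\in XS}\tfrac12\|\mathcal F(\psi)-\mathcal G(\psi)\|_1,\\
\delta&=\max_{|A|\ge t}\min_{\mathcal R}D_\diamond(\mathcal R\circ\mathcal N_A,\mathcal I).
\end{align}
With $D$ the relative entropy, the ordinary strength is
\begin{equation}
C=\max_{|A|\ge t}\max_{|\psi\>\in XS}\min_\sigma
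D\bigl(\hat{\mathcal N}_A(\psi)\,\big\|\,\psi_X\otimes\sigma\bigr).
\end{equation}

\begin{proof}[Proof of \eqref{eq:diamond}]
Fix $A$, take $V$ and $\phi$ from Lemma~\ref{lem:scalar}, and extend $|\phi\>$ to an orthonormal basis $\{|\phi_k\>\}$ of $GE$. The operators $K(V,\phi_k)$ are Kraus operators of $\mathcal R_V\circ\mathcal N_A$, and one of them is $fI_S$. Hence
\begin{equation}
\mathcal R_V\circ\mathcal N_A=f^2\,\mathcal I+(1-f^2)\,\mathcal T
\end{equation}
for some channel $\mathcal T$, and so $D_\diamond(\mathcal R_V\circ\mathcal N_A,\mathcal I)\le1-f^2$.

Conversely, measuring the projector $\psi$ shows that $\frac12\|\omega-\psi\|_1\ge1-\<\psi|\omega|\psi\>=1-F(\omega,\psi)$ for every state $\omega$. By \eqref{eq:goal}, every decoder therefore has
\begin{equation}
D_\diamond(\mathcal R\circ\mathcal N_A,\mathcal I)\ge1-F_\diamond(\mathcal R\circ\mathcal N_A,\mathcal I)\ge1-f^2 .
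\end{equation}
Maximising over $A$ gives the equality in \eqref{eq:diamond}. The inequality holds because $-\log F(\rho,\tau)\le D(\rho\|\tau)$ for all states~\cite{MDS13}, so that $\tilde C\le C$.
\end{proof}

\end{document}
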